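# Polynomial-time solution of smooth gradient and saddle-type monotone equations in almost linear storage, with application to signal recovery problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-free methods for monotone equations store a few vectors, but their worst-case bounds grow like a power of the condition number or of $1/\varepsilon$. Cutting-plane methods reduce this power to a logarithm, but store an $n\times n$ matrix. We show that the two advantages can almost be combined. Let $G$ be the gradient of a convex function, or the saddle map of a convex–concave function, with a bounded and Hölder continuous Jacobian and a zero in a given box. For every fixed $\alpha>0$, a randomized method that uses only values of $G$ finds a point of the box with residual at most $\varepsilon$, in time polynomial in $n$ and $\log\kappa$ and with $O(n^{1+\alpha}\log\kappa)$ bits of storage. Here $\kappa$ bounds $n$, $1/\varepsilon$, the smoothness constants and the norm of a solution. The degree of the polynomial depends on $\alpha$ and on the Hölder exponent. The method stores a short list of vectors from which a preconditioner can be recomputed by evaluating $G$. The same bounds hold for $\ell_1$-regularized recovery with a convex loss of the same smoothness.

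**Mathematics Subject Classification.** 65K05, 90C25, 90C56, 90C60, 94A08.

**Keywords.** Monotone equations, matrix-free methods, storage complexity, polynomial time, signal recovery.

## 1. Introduction

For large nonlinear systems, the available storage often decides which method can be used. We consider the problem

$$G(h)=0,\qquad h\in\Omega, \tag{1}$$

where $G:\mathbb R^n\to\mathbb R^n$ is known only through its values and $\Omega$ is closed and convex.

**Definition 1.1.** The map $G$ is *monotone* if $\langle G(h)-G(v),h-v\rangle\ge0$ for all $h,v$. A continuously differentiable map is of *saddle type* if there is a diagonal matrix $S$, with diagonal entries $\pm1$, such that $SG'(h)$ is symmetric for all $h$.

The monotone maps of saddle type are the maps $(\nabla_u\mathcal L,-\nabla_v\mathcal L)$ with $\mathcal L(u,v)$ convex–concave and $C^2$. The case $S=I$ gives gradients of convex functions.

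Newton and quasi-Newton methods for (1) keep an $n\times n$ matrix. Abdullahi, Abubakar and Salihu [1] avoid this by combining a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [17]. Their method stores a few vectors and converges globally. However, the available worst-case bounds for methods of this kind grow like a power of $1/\varepsilon$ or of a condition number. Cutting-plane methods need a number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$ [10, 15], but they again store about $n^2$ numbers. It is natural to ask whether giving up the matrix means giving up polynomial time.

Woodworth and Srebro [18] posed the trade-off between storage and evaluations as an open problem in convex minimization. Marsden *et al.* [13] proved that, for nonsmooth functions, the optimal number of evaluations cannot be reached with almost linear storage. They also raised the question of smooth functions. Stronger lower bounds, still polynomial in $n$, appear in [5, 8, 14]. For feasibility problems with a separation oracle, Blanchard [4] showed that small storage forces a power of $1/\varepsilon$; see also Yu and Blanchard [19].

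On the algorithmic side, the recursive cutting-plane method of Blanchard *et al.* [6] uses $O((n^2/p)\log(1/\varepsilon))$ bits and $O((C(n/p)\log(1/\varepsilon))^p)$ evaluations. Within a polynomial bound on evaluations, this saves only a constant factor of storage. Linear systems can be solved in polynomial time and nearly linear space [12].

Motivated by the storage question behind [1], we prove that the matrix is unnecessary for smooth gradient and saddle-type systems. Suppose that $G$ is monotone and of saddle type, that $G'$ is bounded and Hölder continuous, and that $\Omega$ is a box containing a zero of $G$. Then, for every fixed $\alpha>0$, problem (1) can be solved in randomized polynomial time while storing $O(n^{1+\alpha})$ numbers of logarithmic length (Theorems 3.7 and 3.8). The accuracy and the smoothness constants enter only through their logarithms. To our knowledge, no polynomial bound on evaluations was known for this class with $n^{2-c}$ stored numbers, for any $c>0$.

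The idea is that a stored point gives access, through finite differences, to the $n^2$ entries of a Jacobian. A single Jacobian can be a useless preconditioner, being enormous in some directions and negligible in others. We therefore use a grid of polynomially many points generated by few vectors. After a suitable translation of the grid, each Jacobian has at most one large eigenvalue, and the clipped Jacobians together control a prescribed subspace. The translation solves a problem of the same kind in lower dimension, which leads to a recursion of constant depth.

Section 2 gives the assumptions and the algorithm. Section 3 contains the convergence analysis, Section 4 treats signal recovery, and Section 5 concludes.

## 2. Preliminaries and proposed algorithm

We write $\mathbb B$ for the closed Euclidean unit ball and put $\|v\|_P=(v^TPv)^{1/2}$. Fix $\alpha,\nu\in(0,1]$. All implied constants and all degrees of polynomials depend only on $\alpha$ and $\nu$.

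**Assumption 2.1.** *The set $\Omega$ is a product of closed intervals, bounded or not, and contains a zero $h^*$ of $G$ with $\|h^*\|\le R$.*

**Assumption 2.2.** *The map $G$ is monotone on $\mathbb R^n$ and of saddle type, with $S$ known.*

**Assumption 2.3.** *For all $h,v\in\mathbb R^n$, we have $\|G'(h)\|\le L$ and $\|G'(h)-G'(v)\|\le L\|h-v\|^\nu$.*

Let $\kappa\ge\max\{2,n\}$ and $b=\lceil\log_2\kappa\rceil$. A *word* is a number written with $O(b)$ bits. A quantity is *moderate* if it is at most $\kappa^{O(1)}$, and *polynomial* means polynomial in $n$ and $b$. The finite endpoints of $\Omega$ are words.

An evaluation is made at a point whose coordinates are words. It returns the value with an arbitrary error of at most $\kappa^{-C}$, where $C$ is a sufficiently large constant. Time counts evaluations and bit operations. Storage counts all working memory, including any random bits that are kept.

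Most of the work concerns the class $\mathcal F(n,\kappa)$ of $C^2$ functions $f$ on $\mathbb R^n$ satisfying

$$\kappa^{-1}I\preceq\nabla^2f\preceq\kappa I,\qquad \|\nabla^2f(x)-\nabla^2f(x')\|\le\kappa\|x-x'\|^\nu,\qquad \|x^*\|\le\kappa, \tag{2}$$

where $x^*$ is the minimizer and $f^*=f(x^*)$. Only $\nabla f$ is evaluated.

**Definition 2.4.** A real vector or matrix is *accessible* from the stored data if, for every constant $C$, any entry can be computed to within $\kappa^{-C}$, with failure probability at most $\kappa^{-C}$, in polynomial time and with $O(n)$ additional words.

The word length may depend on $C$. Accessible matrices are never stored: an entry is recomputed whenever it is needed.

**Definition 2.5.** A pair $(c,U)$ is a *$\Lambda$-rounding at level $E$* if

$$c+U\mathbb B\subseteq\{x:f(x)\le f^*+E\}\subseteq c+\Lambda U\mathbb B .$$

Its *normalized function* is $\psi(v)=(f(c+Uv)-f^*)/E$.

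The set $\{\psi\le1\}$ contains the minimizer of $\psi$ and lies in $\Lambda\mathbb B$. Convexity along rays from the minimizer therefore gives

$$\psi\le1\ \text{ on }\mathbb B,\qquad \psi(v)\ge\max\Big\{0,\frac{\|v\|}{2\Lambda}-1\Big\}\ \text{ for all }v. \tag{3}$$

If $\Lambda$, $E$ and $1/E$ are moderate, then (2) shows that $\|c\|$, $\|U\|$ and $\|U^{-1}\|$ are moderate.

We use two published results about a convex body $K\subset\mathbb R^n$.

- **(F1)** [11, Theorem 4.1] If the uniform distribution on $K$ has mean $\bar c$ and covariance $\Sigma$, then $\bar c+\Sigma^{1/2}\mathbb B\subseteq K\subseteq\bar c+(n+1)\Sigma^{1/2}\mathbb B$.
- **(F2)** [7, Theorem 1] Let $\mathbb B\subseteq K\subseteq\Lambda\mathbb B$ and $\delta>0$. Put $X_0=0$ and $X_{i+1}=P_K(X_i+\sqrt\eta\,\xi_i)$, where $P_K$ is the projection and the $\xi_i$ are independent standard Gaussian vectors. There are $T$ and $\eta$, with $T$ and $1/\eta$ polynomial in $n$, $\Lambda$ and $1/\delta$, such that $X_T$ is within total variation distance $\delta$ of the uniform distribution on $K$.

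Our parameters are

$$k=\lceil n^{\alpha/2}\rceil,\quad d=\lceil n^{1-\alpha/2}\rceil,\quad \lambda=24n,\quad \gamma=10^{-10}n^{-5},\quad \rho=\frac{\gamma}{20r\sqrt n},\quad m=k^r,$$

where the integer $r=r(\alpha)$ is so large that

$$m\ge3000\,n^2/\rho^2\qquad\text{for all }n\ge2. \tag{4}$$

This is possible because $k\ge\max\{2,n^{\alpha/2}\}$. Note that $m=n^{O(1)}$.

**Definition 2.6.** A *packet* consists of vectors $\bar x,\bar w,\bar\ell,\bar\zeta$ and $z_{p,i}$ ($1\le p\le r$, $1\le i\le k$) in $\mathbb R^n$, with $\bar w\ne0$, and numbers $s$ and $E>0$. For $j\in\{1,\dots,k\}^r$, let $x_j$ be the unique point of the line $\bar x+\sum_pz_{p,j_p}+\mathbb R\bar w$ at which $\langle\nabla f(x_j),\bar w\rangle=s$. Put $J_j=\nabla^2f(x_j)/E$. The *matrix of the packet* is

$$H=\sum_j\Big(R_j-\frac{R_j\bar\zeta\bar\zeta^TR_j}{1+\bar\zeta^TR_j\bar\zeta}\Big),\qquad R_j=J_j-\frac{J_j\bar w\bar w^TJ_j}{\bar w^TJ_j\bar w}+\bar\ell\bar\ell^T. \tag{5}$$

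A packet occupies $O(nk)$ words, although it refers to $m$ Hessians.

---

**Algorithm 1: Construction of a packet.**

**Input.** A $\lambda$-rounding $(c,V)$ at level $E$, with normalized function $\psi$, and an $n\times d'$ matrix $N$ with orthonormal columns, $1\le d'\le d$.

**Step 1.** Draw $y_0$ uniformly from $[-\rho_0,\rho_0]^{d'}$, where $\rho_0=1/(8\lambda\sqrt n)$. Find $t_1$ at which $\psi(Nt)-\langle y_0,t\rangle$ is within $\gamma$ of its minimum. Choose a unit vector $w$ in the range of $N$ with $Nt_1\in\mathbb Rw$.

**Step 2.** Define

$$g(v)=\min_{\sigma\in\mathbb R}\big\{\psi(v+\sigma w)-\langle Ny_0,v+\sigma w\rangle\big\}+\tfrac12\langle w,v\rangle^2. \tag{6}$$

**Step 3.** Draw $u_{p,i}\in[-\rho,\rho]^n$ and $y\in[-\rho,\rho]^{d'}$, independently and uniformly. With $u_j=\sum_pu_{p,j_p}$, find the minimizer $t$ of

$$\frac1m\sum_jg(Nt+u_j)-\langle y,t\rangle. \tag{7}$$

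**Step 4.** Draw $\zeta$ uniformly from $[-1,1]^n$. Return the packet consisting of $E$ and

$$\bar x=c+VNt,\quad z_{p,i}=Vu_{p,i},\quad \bar w=Vw,\quad \bar\ell=V^{-T}w,\quad \bar\zeta=V\zeta,\quad s=E\langle Ny_0,w\rangle .$$

---

**Remark 2.7.** The function $g$ is convex. By the implicit function theorem it is $C^2$, with

$$\nabla^2g(v)=P-\frac{Pww^TP}{w^TPw}+ww^T,$$

where $P$ is the Hessian of $\psi$ at the minimizing point in (6). Put $P_j=\nabla^2g(Nt+u_j)$. Then $V^TR_jV=P_j$, so the matrix $Q=V^THV$ satisfies

$$v^TQv=\sum_j\min_{\sigma\in\mathbb R}\big\{\|v-\sigma\zeta\|_{P_j}^2+\sigma^2\big\}. \tag{8}$$

Although $V$ is used to construct the packet, formula (5) does not involve $V$. This allows the previous preconditioner to be discarded.

Let $\Theta=n^{O(1)}$ be the number supplied by Lemma 3.5 below, and put $\theta=1/(54n^2\Theta^3)$.

---

**Algorithm 2: Minimization with a recomputed preconditioner.**

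**Input.** A function $f\in\mathcal F(n,\kappa)$, $n\ge2$. Add $\kappa\sum_i\chi(x_i)$ to $f$, where $\chi=0$ on $[-\kappa,\kappa]$ and $\chi''(\tau)=\min\{1,(|\tau|-\kappa)_+\}$. Set $E=2\kappa^3$, $c=0$ and $U=\kappa I$.

**Step 1.** If $E\le\kappa^{-10}$, return $c$.

**Step 2.** Use Lemma 3.3 to obtain a $\lambda$-rounding $(c,V)$ at level $E/2$. Set $E:=E/2$ and start a new, empty list of packets.

**Step 3.** Let $M=\theta I+\sum_aV^TH_aV$, where the $H_a$ are the matrices of the new list. Set $\mathcal I=\emptyset$ and $\mathcal J=\{1,\dots,n\}$. While $|\mathcal I|<d$ and some diagonal entry of $(M_{\mathcal J\mathcal J})^{-1}$, computed to within $1$, exceeds $2n\Theta$, move its index from $\mathcal J$ to $\mathcal I$.

**Step 4.** If $\mathcal I\ne\emptyset$, let $N$ be an orthonormal basis of $\operatorname{span}\{M^{-1}e_i:i\in\mathcal I\}$. Run Algorithm 1, rounding its output to words, until $\operatorname{tr}Q$ and $\operatorname{tr}(N^TQN)^{-1}$, computed to within $1$, are both at most $2\Theta/3$. Append that packet. If $|\mathcal I|=d$, go to Step 3.

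**Step 5.** Let $U$ be the upper triangular matrix with positive diagonal such that $U^T(\sum_aH_a)U=\theta I$. Keep only $c$, $E$ and the new list, and go to Step 1.

---

The two minimizations in Algorithm 1 have dimension at most $d$ and are solved recursively.

## 3. Convergence result

The first three lemmas adapt known techniques to small storage. Lemmas 3.4–3.6 show that a short list of packets always suffices.

**Lemma 3.1.** *The sum and the product of two accessible matrices of moderate norm are accessible. If $A$ is accessible, symmetric and positive definite, and $\|A\|$ and $\|A^{-1}\|$ are moderate, then $A^{-1}$ is accessible. So is the upper triangular $U$ with positive diagonal and $U^TAU=I$.*

*Proof.* The first assertion is immediate. For the others we use random rounding, as in Saks and Zhou [16], and Le Verrier's method, as in Csanky [9].

Take $\delta=\kappa^{-C}$, draw and store a random shift $\xi\in[0,1)$, and put $\widehat A_{il}=\lfloor A_{il}/\delta+\xi\rfloor$. Except with probability $O(n^2\delta')$, none of the numbers $A_{il}/\delta+\xi$ is within $\delta'$ of an integer. In that case every computation of $A_{il}$ to within $\delta\delta'$ gives the same integer $\widehat A_{il}$. We take $\delta'=\kappa^{-C}$.

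A minor of $\widehat A$ has $O(nb)$ bits. Modulo a prime larger than $n$, the traces of the first $n$ powers of the corresponding submatrix can be found by repeated matrix–vector products, using $O(n)$ registers. Newton's identities then give the minor modulo that prime. Chinese remaindering with $O(nb)$ primes of $O(\log(nb))$ bits, one prime at a time, recovers the minor in $O(nb)$ bits of storage.

Cramer's rule now gives any entry of the inverse of $\widehat A$, or of one of its leading blocks. Replacing $A$ by $\delta\widehat A$ changes these inverses by at most $\kappa^{O(1)}\delta$. Finally, if $A_l$ is the leading $l\times l$ block, then $U_{il}=(A_l^{-1})_{il}/\sqrt{(A_l^{-1})_{ll}}$ for $i\le l$. □

Accessible quantities will be nested only to a constant depth. Each layer calls the next polynomially many times, so the accuracies and failure probabilities can be fixed from the outermost layer inwards. The total time remains polynomial.

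**Lemma 3.2.** *Suppose that the entries of a stored packet, $1/\|\bar w\|$ and $1/E$ are moderate. Then its matrix $H$ is accessible. Changing the entries by $\delta\le\kappa^{-C}$, with $C$ large, changes $H$ by at most $\kappa^{O(1)}\delta^\nu$. Moreover, if $V$ and $N$ are accessible, both objectives in Algorithm 1 belong to $\mathcal F(d',\kappa^{O(1)})$ and have accessible gradients.*

*Proof.* Along a line with direction $\bar w$, the derivative of $\langle\nabla f,\bar w\rangle$ is positive, and both it and its reciprocal are moderate. Hence $x_j$ can be found by bisection, and it depends on the packet with a moderate Lipschitz constant.

A difference quotient of $\nabla f$ with step $\tau$ gives a column of $\nabla^2f(x_j)$ with error $O(\kappa\tau^\nu+\kappa^{-C}/\tau)$. The denominators in (5) have moderate reciprocals, and the $m$ terms can be added one at a time. This proves the assertions about $H$.

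The same reasoning applies to the minimizing $\sigma$ in (6). By Remark 2.7, $\nabla^2g$ is then Hölder continuous with a moderate constant, and $\kappa^{-O(1)}I\preceq\nabla^2g\preceq\kappa^{O(1)}I$. The function $\psi$ has the same properties. The minimizers are moderate by strong convexity. □

The next lemma rounds a level set by sampling, in the spirit of Bertsimas and Vempala [3]. The quality of its output does not depend on that of its input.

**Lemma 3.3.** *Let $(c,U)$ be a $\Lambda$-rounding at level $E$, with $c$ stored, $U$ accessible and $\Lambda=n^{O(1)}$. With probability at least $1-1/(100b)$, one obtains in polynomial time, using $O(n)$ additional words, a stored point and an accessible matrix that form a $\lambda$-rounding at level $E/2$.*

*Proof.* We use two elementary tools. First, let $\psi\ge0$ be convex with $\psi\le1$ on $\mathbb B$. For an integer $q\ge\|v\|$, put

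$$\psi_q(v)=\frac1q\sum_{i=0}^{q-1}\langle\nabla\psi(iv/q),v\rangle .$$

Compare each term with the increments of $\psi$ on the two adjacent intervals, and use $\psi(-v/q)\le\psi(0)+\|v\|/q$. This gives

$$\psi\big((1-1/q)v\big)-\|v\|/q\le\psi(0)+\psi_q(v)\le\psi(v). \tag{9}$$

Second, consider steps $v_{i+1}=v_i-\tau a_i$, with $v_0=0$ and unit vectors $a_i$. If $\langle a_i,v-v_i\rangle\le0$ for all $v\in z+\tau\mathbb B$, then

$$\|v_{i+1}-z\|^2\le\|v_i-z\|^2-\tau^2. \tag{10}$$

The condition must therefore fail within $\|z\|^2/\tau^2+1$ steps. Errors of size $\kappa^{-C}$ are absorbed by doubling this number.

*Lowering the level.* Let $\psi$ be the normalized function and $v^*$ its minimizer. Then $\psi\le\tau$ on $(1-\tau)v^*+\tau\mathbb B$. Take $a_i$ to be the normalized gradient, stopping if the gradient is negligible. By (10), some iterate has $\psi\le\tau$. With $\tau=1/64$ and $q$ polynomially large, select the iterate with the smallest $\psi_q$ and multiply it by $1-1/q$. By (9), the resulting point $\tilde v$ has $\psi(\tilde v)\le1/16$.

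The function $\varphi(v)=4\psi((15\tilde v+v)/16)$ is at most $1/2$ on $\mathbb B$. Put $K=\{\varphi\le\varphi(0)+1\}$. Then $\mathbb B\subseteq K\subseteq32\Lambda\mathbb B$. In the original coordinates, $K$ is a level set of $f-f^*$ at a level between $E/4$ and $3E/8$.

*Projecting onto $K$.* Call $v$ accepted if $\varphi_q(v)$, computed to within $1/q$, is at most $1+1/q$. A rejected point lies outside $K$ by (9), and its gradient separates it from $K$. For an accepted point, (9) and convexity give

$$\frac{(1-1/q)\,v}{1+(2+\|v\|)/q}\in K .$$

Thus accepted points of polynomial norm are as close to $K$ as we wish, at polynomial cost.

To project a point $v'$ of polynomial norm, take $a_i$ to be the normalized gradient at rejected iterates and $(v_i-v')/\|v_i-v'\|$ at accepted ones. Apply (10) with $z=(1-\tau)P_K(v')$, noting that $z+\tau\mathbb B\subseteq K$. Some accepted iterate is then within $\operatorname{dist}(v',K)+(32\Lambda+1)\tau$ of $v'$. Every $v\in K$ satisfies

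$$\|v-P_K(v')\|^2\le\|v-v'\|^2-\operatorname{dist}(v',K)^2.$$

Hence the accepted iterate nearest to $v'$ approximates $P_K(v')$ to any inverse polynomial accuracy. Only $O(1)$ vectors are stored.

*Rounding $K$.* Simulate the chain in (F2). Since $P_K$ is nonexpansive, the errors in the projections and in the Gaussian vectors add at most linearly. Averaging independent runs gives any entry of the mean $\bar c$ or the covariance $\Sigma$ of $K$ to any inverse polynomial accuracy. By Hoeffding's inequality, the failure probability can be made $\kappa^{-C}$.

Store an estimate $\hat c$ of the mean. Round $\Sigma$ to a grid of mesh $n^{-C'}$ with a stored random shift, as in Lemma 3.1, using estimates of accuracy $n^{-C'}/(1000n^2b)$. With probability at least $1-1/(200b)$ over the shift, this defines a single accessible symmetric matrix $\widehat\Sigma$.

By (F1), $\Sigma\succeq(n+1)^{-2}I$. So for large $C'$ the errors are small relative to $\Sigma$. Lemma 3.1 gives an accessible $V_1$ with $V_1V_1^T=\widehat\Sigma/4$, and (F1) yields

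$$\hat c+V_1\mathbb B\subseteq K\subseteq\hat c+8nV_1\mathbb B .$$

The level set at level $E/2$ contains $K$. It lies in $2K-K$, because the midpoint of the minimizer and any of its points belongs to $K$. It is therefore contained in $\hat c+24nV_1\mathbb B$. Returning to the original coordinates completes the proof. □

The next two lemmas analyse Algorithm 1 in exact arithmetic. The function $\psi$ may be flat up to a very steep wall. The purpose of (6) is to replace it by a function that grows in a region where its gradient is bounded.

**Lemma 3.4.** *The function $g$ satisfies $\|\nabla g\|\le5$ on $\frac12\mathbb B$. With probability at least $0.9$,*

$$g(Nt)\ge g(0)+2\gamma\qquad\text{whenever }\|t\|=1/4. \tag{11}$$

*Proof.* Since $\|y_0\|\le1/(8\lambda)$, (3) gives $g\ge-1/2$. Taking $\sigma=0$ in (6) gives $g\le2$ on $\mathbb B$. The gradient bound follows by convexity.

Let $\phi(y)=\max_t\{\langle y,t\rangle-\psi(Nt)\}$. If $\|y\|\le1/(4\lambda)$, then (3) shows that the maximizer $\nabla\phi(y)$ has norm at most $8\lambda$. Put $\delta=64\sqrt n\,\gamma\le\rho_0$ and

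$$\Delta_i=\phi(y_0+\delta e_i)+\phi(y_0-\delta e_i)-2\phi(y_0)=\int_{-\delta}^{\delta}(\delta-|\tau|)\,\partial_{ii}\phi(y_0+\tau e_i)\,d\tau .$$

Integrating over the $i$th coordinate of $y_0$ gives $\mathbb E\Delta_i\le8\lambda\delta^2/\rho_0$. By Markov's inequality, with probability at least $0.9$,

$$\sum_i\Delta_i\le640\lambda^2n^{3/2}\delta^2\le\gamma .$$

Assume this. Let $t_0=\nabla\phi(y_0)$ and $\operatorname{gap}(t)=\psi(Nt)-\langle y_0,t\rangle+\phi(y_0)\ge0$. Convexity gives $\phi(y_0\pm\delta e_i)\le\phi(y_0)\pm\delta(t_0)_i+\gamma$. Fenchel's inequality at these points yields

$$\operatorname{gap}(t)\ge\delta\|t-t_0\|_\infty-\gamma .$$

Thus every point with gap at most $3\gamma$ is within $1/16$ of $t_0$, and hence within $1/8$ of $t_1$.

Since $Nt_1\in\mathbb Rw$, we have $g(0)\le-\phi(y_0)+\gamma$. Now let $\|t\|=1/4$. If $\operatorname{dist}(Nt,\mathbb Rw)>1/8$, the gap exceeds $3\gamma$ along the whole line $Nt+\mathbb Rw$. Otherwise $\frac12\langle w,Nt\rangle^2\ge3/128\ge3\gamma$. In both cases $g(Nt)\ge-\phi(y_0)+3\gamma$. □

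The following lemma is the main step. Its two volume estimates apply the area formula to monotone maps, a classical device; see [2].

**Lemma 3.5.** *There is a number $\Theta=n^{O(1)}$, $\Theta\ge9$, depending only on $n$ and $\alpha$, such that with probability at least $0.6$ the matrix $Q$ in (8) satisfies*

$$\operatorname{tr}Q\le\Theta/3,\qquad \operatorname{tr}(N^TQN)^{-1}\le\Theta/3 .$$

*Proof.* Assume (11). We have $\|u_j\|\le\gamma/20$ and $\|y\|\le\gamma/20$. By Lemma 3.4, the objective (7) is larger on the sphere $\|t\|=1/4$ than at $0$. So for all choices in Step 3, its minimizer satisfies $\|t\|<1/4$, and $\|\nabla g(Nt+u_j)\|\le5$ for every $j$.

*Part 1: derivatives of the optimal value.* Let $\Phi(u,y)$ be the minimum of (7), where $u=(u_{p,i})$. This function is $C^2$, convex in $u$ and concave in $y$. Also $\|\nabla_{u_{p,i}}\Phi\|\le5$ and $\nabla_y\Phi=-t$. Put

$$A=\frac1m\sum_jN^TP_jN,\qquad B_{p,i}=\frac1m\sum_{j:\,j_p=i}P_j,\qquad T_{p,i}=NA^{-1}N^TB_{p,i}.$$

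Differentiating the optimality condition gives $\Phi_{yy}=-A^{-1}$, $\Phi_{yu_{p,i}}=A^{-1}N^TB_{p,i}$ and

$$v^T\Phi_{u_{p,i}u_{p,i}}v=v^T(B_{p,i}-B_{p,i}T_{p,i})v=\frac1m\sum_l\big\|\mathbf 1_{\{l_p=i\}}v-T_{p,i}v\big\|_{P_l}^2 .$$

Choose one coordinate $\xi$ of $u$ and one coordinate $\eta$ of $y$, and fix all the others. The map $(\xi,\eta)\mapsto(\xi+\Phi_\xi,\eta-\Phi_\eta)$ is strongly monotone, hence injective. It sends $[-\rho,\rho]^2$ into $[-6,6]\times[-1,1]$. By the area formula,

$$\mathbb E\big[(1+\Phi_{\xi\xi})(1-\Phi_{\eta\eta})+\Phi_{\xi\eta}^2\big]\le6/\rho^2 .$$

There are at most $rn^3$ such pairs of coordinates. Put $D=60rn^3/\rho^2$. Summing and applying Markov's inequality, we find that with probability at least $0.9$,

$$A\succeq D^{-1}I,\qquad\|T_{p,i}\|\le\sqrt D,\qquad\big\|\mathbf 1_{\{l_p=i\}}v-T_{p,i}v\big\|_{P_l}\le\sqrt{mD}\,\|v\| \tag{12}$$

for all $p,i,l$ and $v$.

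*Part 2: isolating one grid point.* Put $\Pi_j=T_{1,j_1}\cdots T_{r,j_r}$. Its range lies in that of $N$. Given $l$, write $c_p=\mathbf 1_{\{l_p=j_p\}}$. Then

$$\Pi_j-\mathbf 1_{\{l=j\}}I=\sum_{p=1}^rc_1\cdots c_{p-1}\,(T_{p,j_p}-c_pI)\,T_{p+1,j_{p+1}}\cdots T_{r,j_r}.$$

With $\Gamma=r\sqrt m\,D^{r/2}=n^{O(1)}$, (12) gives

$$\|\Pi_j\|\le\Gamma,\qquad\big\|\Pi_jv-\mathbf 1_{\{l=j\}}v\big\|_{P_l}\le\Gamma\|v\|. \tag{13}$$

*Part 3: each $P_j$ has at most one large eigenvalue.* Fix $u$ and $j$, and put $\tau=\rho/(5n)$. Consider the map

$$y\longmapsto y+\tau N^T\nabla g(Nt(y)+u_j).$$

It is injective, since it is the composition of the injective map $y\mapsto t(y)$ with the gradient of a strongly convex function of $t$. It sends $[-\rho,\rho]^{d'}$ into the cube of half-width $\rho(1+1/n)$. The area formula gives

$$\mathbb E_y\det\big(I+\tau N^TP_jNA^{-1}\big)\le(1+1/n)^{d'}<3 .$$

The eigenvalues of $N^TP_jNA^{-1}$ are nonnegative. The probability that two of them are at least $m/2$ is therefore at most $12/(\tau m)^2$. By (4) and a union bound, with probability at least $0.9$ this happens for no $j$.

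Assume this event and (12). Suppose that $\|v\|_{P_j}\ge2\sqrt m\,\Gamma\|v\|$ on a two-dimensional subspace $Y$. For $v\in Y$, (13) gives

$$\|\Pi_jv\|_{P_j}^2\ge m\Gamma^2\|v\|^2\ge\sum_{l\ne j}\|\Pi_jv\|_{P_l}^2 .$$

Hence $\Pi_jY$ is a two-dimensional subspace of the range of $N$ on which the form $P_j$ is at least $\frac12\sum_lP_l$. By the min–max principle, $N^TP_jNA^{-1}$ has two eigenvalues at least $m/2$, a contradiction. So the second largest eigenvalue of every $P_j$ is at most $4m\Gamma^2$.

*Part 4: the upper bound.* Let $a_j$ be a unit eigenvector of $P_j$ for its largest eigenvalue. Some coordinate of $a_j$ has modulus at least $n^{-1/2}$, so $\Pr\{|\langle a_j,\zeta\rangle|\le\delta\}\le\delta\sqrt n$. With probability at least $0.9$, all these inner products have modulus at least $1/(10m\sqrt n)$.

In the $j$th term of (8), choose $\sigma$ so that $v-\sigma\zeta\perp a_j$. Then $|\sigma|\le10m\sqrt n\,\|v\|$, and the term is at most $4m\Gamma^2\|v-\sigma\zeta\|^2+\sigma^2$. Hence $Q\preceq n^{O(1)}I$.

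*Part 5: the lower bound.* Let $v$ belong to the range of $N$, with $v^TQv=1$. By (8), there are vectors $v_j$ with $\|v_j\|\le\sqrt n$ and $\|v-v_j\|_{P_j}\le1$. The vector $v'=\sum_j\Pi_jv_j$ lies in the range of $N$, and (13) gives

$$\|v'\|\le m\Gamma\sqrt n,\qquad\|v-v'\|_{P_l}\le\|v-v_l\|_{P_l}+\|v_l-v'\|_{P_l}\le2m\Gamma\sqrt n$$

for every $l$. Averaging the squares over $l$ and using $A\succeq D^{-1}I$, we get $\|v-v'\|\le2m\Gamma\sqrt{nD}$. Thus $\|v\|\le n^{O(1)}$, that is, $N^TQN\succeq n^{-O(1)}I$.

We used four events, each failing with probability at most $0.1$. All the bounds depend only on $n$ and $r$. □

For $\beta\ge1$, let $\mathcal S(\beta)$ be the following statement.

> There is a randomized polynomial-time algorithm, using $O(n^\beta b)$ bits, that for every $n$, $\kappa$ and $f\in\mathcal F(n,\kappa)$ returns a point within $1/\kappa$ of $x^*$ with probability at least $1-1/\kappa$.

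Replacing $\kappa$ by a power of itself improves the accuracy and the failure probability to $\kappa^{-C}$.

**Lemma 3.6.** *Assume $\mathcal S(\beta)$, and let $(c,V)$ be a $\lambda$-rounding with $V$ accessible. With probability at least $1-1/(100b)$, Steps 3–5 of Algorithm 2 take polynomial time and $O((n^{1+\alpha}+d^\beta)b)$ bits. They produce a $\Lambda$-rounding $(c,U)$ at the same level, where $\Lambda=n^{O(1)}$ depends only on $n$ and $\alpha$, and $U$ is accessible from the new list alone.*

*Proof.* By Lemmas 3.1 and 3.2, the matrices $M$, $N$ and $V^{-1}=V^T(VV^T)^{-1}$ are accessible. The two minimizations in Algorithm 1 can be done to accuracy $\kappa^{-C}$ using $\mathcal S(\beta)$. By (8), $Q\succeq\kappa^{-O(1)}I$, so the test in Step 4 can also be carried out.

Truncating the random numbers and rounding the packet change both traces negligibly, by Lemma 3.2. So by Lemma 3.5 each trial passes with probability at least $1/2$, and $O(b)$ trials per packet suffice. Every accepted packet satisfies

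$$Q\preceq\Theta I,\qquad N^TQN\succeq\Theta^{-1}I. \tag{14}$$

*The number of packets.* Suppose that $|\mathcal I|=d$. Let $X$ have the columns $M^{-1}e_i$, $i\in\mathcal I$, and put $Y=X^TMX=(M^{-1})_{\mathcal I\mathcal I}$. The matrix $(M_{\mathcal J\mathcal J})^{-1}$ is the Schur complement of $(M^{-1})_{\mathcal I\mathcal I}$ in $M^{-1}$. The entries selected in Step 3 are therefore the successive pivots of $Y$, and $\det Y\ge(n\Theta)^d$.

Since $Y$ consists of rows of $X$, we have $X^TX\succeq Y^2$. Compressing a matrix that is at least $I$ to a subspace cannot increase its determinant. Applying this to $I+M^{-1/2}QM^{-1/2}$ and using (14), we obtain

$$\frac{\det(M+Q)}{\det M}\ge\frac{\det(X^TQX)}{\det Y}\ge\Theta^{-d}\det Y\ge n^d .$$

After $q$ such packets, $\theta^nn^{dq}\le((q+1)\Theta)^n$. This gives first $q\le n^{O(1)}$ and then $q=O(n/d)$. The list occupies $O(n^2k/d)=O(n^{1+\alpha})$ words.

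*The last packet.* Now suppose that $|\mathcal I|<d$, and put $Q=0$ if $\mathcal I=\emptyset$. The stopping rule gives $M_{\mathcal J\mathcal J}\succeq(3n^2\Theta)^{-1}I$.

Let $v^T(M+Q)v=1$. Write $v=v_1+v_2$, where $v_1$ is in the span of the $M^{-1}e_i$, $i\in\mathcal I$, and $v_2$ vanishes on $\mathcal I$. These two parts are $M$-orthogonal, so $\|v_2\|^2\le3n^2\Theta$. By (14),

$$\|v_1\|\le\sqrt\Theta\,\|v_1\|_Q\le\sqrt\Theta+\Theta\|v_2\| .$$

Hence $\|v\|^2\le27n^2\Theta^3$, that is, $M+Q\succeq2\theta I$. The complete list therefore satisfies

$$\theta I\preceq V^T\Big(\sum_aH_a\Big)V\preceq(q+1)\Theta I .$$

It follows that $U\mathbb B\subseteq V\mathbb B\subseteq\sqrt{(q+1)\Theta/\theta}\;U\mathbb B$, which gives the required $\Lambda$. The matrix $U$ is accessible by Lemmas 3.1 and 3.2. □

**Theorem 3.7.** *Fix $\alpha,\nu\in(0,1]$. There is a randomized algorithm that, for every $f\in\mathcal F(n,\kappa)$, returns a point within $1/\kappa$ of the minimizer with probability at least $1-1/\kappa$. It uses $(n\log\kappa)^{O(1)}$ evaluations of $\nabla f$ and bit operations, and $O(n^{1+\alpha}\log\kappa)$ bits of storage.*

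*Proof.* We first check $\mathcal S(3)$ with the ellipsoid method [10], which is bisection when $n=1$. Start from $2\kappa\mathbb B$. If the centre lies outside this ball, cut radially. Otherwise, stop if the computed gradient has norm at most $\kappa^{-2}/2$, and cut with that gradient if it does not.

By (2), every cut retains a fixed ball of radius $\kappa^{-O(1)}$ about $x^*$. The volume decreases, so all semi-axes stay between $\kappa^{-O(1)}$ and $\kappa^{O(n)}$. Rounding each entry to $O(nb)$ bits is therefore absorbed by inflating the ellipsoid by the factor $1+1/(10n^2)$. Each step still multiplies the volume by at most $e^{-1/(7n)}$. The method stops after $O(n^2b)$ steps and uses $O(n^3b)$ bits.

Next we show that

$$\mathcal S(\beta)\ \Longrightarrow\ \mathcal S\big(\max\{1+\alpha,\,(1-\alpha/2)\beta\}\big). \tag{15}$$

Let $n\ge2$ and run Algorithm 2. The modified function lies in $\mathcal F(n,2\kappa)$, is still $\kappa^{-1}$-strongly convex, and has the same minimizer. It satisfies $f\le f^*+2\kappa^3$ on $\kappa\mathbb B$. Since $\chi(\tau)\ge\frac12(|\tau|-\kappa-1)_+^2$, the corresponding level set lies in $[-4\kappa,4\kappa]^n$. So the initial pair is a $4\sqrt n$-rounding.

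There are at most $15b$ passes through Steps 2–5. Each starts from a rounding whose quality is bounded by the same $n^{O(1)}$, and whose matrix is either $\kappa I$ or is accessible from a single list. Thus neither the quality, the word length nor the depth of recomputation deteriorates from one pass to the next. At most two lists are stored at any time.

By Lemmas 3.3 and 3.6, with probability at least $1/2$ the run takes polynomial time, uses $O((n^{1+\alpha}+d^\beta)b)$ bits, and returns $c$ with $f(c)\le f^*+\kappa^{-10}$. Then $\|\nabla f(c)\|\le2\kappa^{-9/2}\le\kappa^{-2}/2$.

Conversely, $\|\nabla f(c)\|\le\kappa^{-2}$ implies $\|c-x^*\|\le1/\kappa$, so one evaluation certifies success. Repeat the run $O(b)$ times, aborting any run that exceeds its time or storage bound. This proves (15).

Starting from $\beta=3$, we reach $\mathcal S(1+\alpha)$ after $O(1/\alpha)$ applications of (15). □

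**Theorem 3.8.** *Let Assumptions 2.1–2.3 hold, fix $\alpha\in(0,1]$, and put $\kappa=\max\{2,n,L,R,1/\varepsilon\}$. There is a randomized algorithm that, with probability at least $1-1/\kappa$, returns $h\in\Omega$ with $\|G(h)\|\le\varepsilon$. It uses $(n\log\kappa)^{O(1)}$ evaluations of $G$ and bit operations, and $O(n^{1+\alpha}\log\kappa)$ bits of storage.*

*Proof.* Write $\Omega=\prod_i\Omega_i$. Let $\pi(h)=\sum_i\pi_i(h_i)$, where $\pi_i$ and $\pi_i'$ vanish on $\Omega_i$ and $\pi_i''(\tau)=\min\{1,\operatorname{dist}(\tau,\Omega_i)\}$. For $\mu>0$, the map

$$\widetilde G(h)=G(h)+\nabla\pi(h)+\mu h$$

is $\mu$-strongly monotone and of saddle type with the same $S$. Let $\bar h$ be its zero. Taking the inner product with $\bar h-h^*$ gives

$$\pi(\bar h)+\mu\langle\bar h,\bar h-h^*\rangle\le0 .$$

Hence $\|\bar h\|\le\kappa$ and $\pi(\bar h)\le\mu\kappa^2$. If $6\mu\kappa^2<1$, then both $\operatorname{dist}(\bar h,\Omega)$ and $\|\nabla\pi(\bar h)\|$ are at most $\delta=\sqrt n\,(6\mu\kappa^2)^{1/3}$. Every $h$ within $\delta$ of $\bar h$ therefore satisfies

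$$\|G(P_\Omega h)\|\le(1+2L)\delta+\mu\kappa .$$

This is at most $\varepsilon$ for some $\mu=\kappa^{-O(1)}$. It remains to approximate $\bar h$.

Write $\widetilde G=(\nabla_u\mathcal L,-\nabla_v\mathcal L)$, with $\mathcal L$ strongly convex–concave. If one block is absent, Theorem 3.7 applies directly. Otherwise let $v(u)$ maximize $\mathcal L(u,\cdot)$, and put $f(u)=\mathcal L(u,v(u))$. The map $v(\cdot)$ has a moderate Lipschitz constant, and

$$\nabla f=\mathcal L_u,\qquad\nabla^2f=\mathcal L_{uu}-\mathcal L_{uv}\mathcal L_{vv}^{-1}\mathcal L_{vu}\succeq\mu I,$$

where the derivatives of $\mathcal L$ are taken at $(u,v(u))$. So $f$ satisfies (2) with a moderate constant. The same is true of $-\mathcal L(u,\cdot)$ for moderate $u$.

Apply Theorem 3.7 to $f$, and answer each of its evaluations by applying the theorem to $-\mathcal L(u,\cdot)$ with a larger power of $\kappa$. One last inner solve gives the $v$-component. The running times multiply and the storage requirements add. □

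## 4. Application on signal recovery problems in compressive sensing

Sparse recovery leads to the problem

$$\min_h\ F(h)=\ell(h)+\omega\|h\|_1,\qquad\omega\ge0. \tag{16}$$

In [1] the loss is $\ell(h)=\frac12\|Ah-v\|^2$, and one evaluation of $\nabla\ell$ costs one product with $A$ and one with $A^T$. The result below also covers nonquadratic losses, such as the logistic and pseudo-Huber losses. It needs no assumption on the conditioning of the measurements or on the sparsity of the solution.

**Corollary 4.1.** *Let $\ell$ be convex, let $\nabla\ell$ satisfy Assumption 2.3, and let (16) have a minimizer of norm at most $R$. Put $\kappa=\max\{2,n,L,R,\omega,1/\varepsilon\}$. For fixed $\alpha\in(0,1]$, a point with $F(h)\le\min F+\varepsilon$ can be found with probability at least $1-1/\kappa$, using $(n\log\kappa)^{O(1)}$ evaluations of $\nabla\ell$ and bit operations, and $O(n^{1+\alpha}\log\kappa)$ bits of storage.*

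*Proof.* Take $\delta=\kappa^{-5}$ and

$$f(h)=\ell(h)+\omega\sum_i\sqrt{h_i^2+\delta^2}+\frac\delta2\|h\|^2 .$$

Then $F\le f$, and $\min f\le\min F+\delta(\omega n+R^2/2)\le\min F+\varepsilon/2$. Optimality in (16) gives $\|\nabla\ell(0)\|\le LR+\omega\sqrt n$, so the minimizer of $f$ is moderate by strong convexity. Thus $f\in\mathcal F(n,\kappa^{O(1)})$, and Theorem 3.7 gives a point at which $f$ is within $\varepsilon/2$ of its minimum. □

The case $\omega=0$ is convex minimization with a bounded, Hölder continuous Hessian, without strong convexity.

## 5. Conclusions

Box-constrained monotone equations of gradient or saddle type, with a bounded and Hölder continuous Jacobian, can be solved from function values in randomized polynomial time while storing $O(n^{1+\alpha})$ words, for any fixed $\alpha>0$. The answer itself occupies $n$ words, so the storage exponent is optimal up to $\alpha$. The method relies on being able to evaluate the same smooth map again at stored points. This is why it does not conflict with the lower bounds for separation oracles in [4, 19].

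The degree of our polynomial is large, so the result is a complexity theorem and we make no claim of practical speed. The proof does not cover general nonsymmetric Jacobians, maps that are only Lipschitz continuous, or constraint sets known only through their projections.
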